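\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\stk}{\mathrm{stk}}
\newcommand{\half}{\tfrac12}

\title{Truth Tables, Betting Odds,\\ and the Cost of Conjoining Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\'Egr\'e, Rossi and Sprenger derive Adams's Thesis from three-valued truth tables and a definition of probability by betting odds. Their probability is not additive on conjunctions of conditionals. We determine how many truth values a repair requires, allowing arbitrary finite truth tables, arbitrary credences over valuations, and arbitrary stakes and returns for each value. Suppose that Adams's Thesis holds for about $n+\log_2 n$ fair coins. Suppose also that conjunctions of at most $n$ conditionals have additive probabilities and respect one equivalence, Pooling, which the trivalent tables validate. Then there are at least $2^{2^n-1}$ truth values, and $2^{2^n+O(n\log n)}$ suffice. If only Adams's Thesis and the Fr\'echet bounds are required, for enough fair coins, then $2^n$ values are necessary and $O(n2^n)$ suffice. So no finite semantics of this kind meets either demand for all lengths and all distributions.
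\end{abstract}

\section{Introduction and Overview}

A theory of indicative conditionals can aim at three things. The value of a sentence should be computed from the values of its parts. Its probability should be the fair price of a bet that is settled by this value. And the probability of a simple conditional should be the corresponding conditional probability, as Adams's Thesis demands. With two truth values, these aims run into the triviality results of Lewis (1976). \'Egr\'e, Rossi and Sprenger (2022, henceforth ERS) show how much can be achieved with three. They combine the truth tables of Cooper (1968) with bets that are called off at the third value. They obtain Adams's Thesis, together with a logic $\U$ of uncertain inference that extends the logic of Adams (1975) to compounds of conditionals.

The difficulty lies with conjunction. Alice, Bob and Carol are equally likely to win a race. Consider:
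\begin{quote}
(a) If Alice or Bob wins, it is Alice; and if Alice or Carol wins, it is Alice.

(b) If Alice or Bob wins, it is not Alice; and if Alice or Carol wins, it is not Alice.
\end{quote}
Sentence (a) amounts to ``if Alice, Bob or Carol wins, it is Alice'', and has probability $1/3$. We call this equivalence \emph{Pooling}, and the trivalent account respects it. Each of the four conditionals has probability $1/2$. So an additive probability must give (b) the value $1-\frac12-\frac12+\frac13=\frac13$. The trivalent account gives it $2/3$, which is more than it gives to either conjunct.

ERS are aware that ``and-drop'' fails in this way, and they defend the failure (their Section~4). It also shapes their logic: in the definition of $\U$, they compare the conclusion with the conjunction of \emph{some subset} of the premises, because the conjunction of all of them may be too probable (their Section~6). A reader who likes the framework but wants classical probabilities may suspect that three values are just a few too few. Would a fourth or a fifth help, perhaps with partial wins, or with values that carry information beyond the classical facts?

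We show that the repair has a doubly exponential cost. If probability is given by betting odds, then Adams's Thesis, additivity and Pooling for conjunctions of up to $n$ conditionals require
\[
2^{\,2^n-1}
\]
truth values. This holds even if the theory has to handle only one distribution, that of about $n+\log_2 n$ fair coins. Five conditionals about nine coins require more than two billion values. Nine conditionals about fourteen coins require $2^{511}$. The exponent is optimal up to a term $O(n\log n)$. We also find the cost of the more modest demand that conjunctions obey the Fr\'echet bounds: it is $2^n$, up to a factor $O(n)$.

The paper has three parts. Sections \ref{sec:models} and \ref{sec:principles} set out the class of theories and the principles for conjunction. Sections \ref{sec:add} and \ref{sec:drop} state the lower bounds, and Section \ref{sec:upper} states the matching constructions. Section \ref{sec:comp} relates the results to earlier impossibility theorems, and Section \ref{sec:ccl} summarizes their scope. All propositions are proved in Appendix \ref{app}.

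\section{Truth Tables and Betting Odds}\label{sec:models}

Let $\LL$ be the language built from $m\ge1$ atoms by $\neg$, $\wedge$ and $\vee$, and let $\LL^\to$ add the conditional. We call the sentences of $\LL$ \emph{factual}. The set $W$ of \emph{worlds} consists of the $2^m$ classical assignments to the atoms, and $[A]\subseteq W$ is the set of worlds where the factual sentence $A$ is classically true. An agent's opinion about the facts is a probability distribution $\mu$ on $W$. We write $\mu(A)$ for $\mu([A])$.

\begin{definition}[Semantics and Models]\label{def:model}
A \emph{semantics} consists of a finite set $V$ of truth values, a truth table on $V$ for each of $\neg,\wedge,\vee,\to$, and two real functions $\alpha,\beta$ on $V$ with $0\le\alpha\le\beta$. A \emph{valuation} is a map $v:\LL^\to\to V$ that agrees with the tables. A \emph{model} is a semantics together with a probability distribution $c$, the \emph{credence}, on its finitely many valuations. The expected return, the expected stake and the probability of a sentence $X$ are
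\[
\ret(X)=\sum_v c(v)\,\alpha(v(X)),\qquad
\stk(X)=\sum_v c(v)\,\beta(v(X)),\qquad
p(X)=\frac{\ret(X)}{\stk(X)},
\]
with $p(X)=1$ if $\stk(X)=0$.
\end{definition}

A bet on $X$ at price $x$ costs $x\beta(v(X))$ and pays $\alpha(v(X))$, so $p(X)$ is a fair price. The theory of ERS is the case $V=\{1,\half,0\}$, $\alpha=(1,0,0)$, $\beta=(1,0,1)$, with Cooper's tables. We need only two features of those tables. For bivalent $A$ and $B$, the conditional $A\to B$ has the value of $B$ if $A$ is true, and the value $\half$ otherwise. And Cooper's \emph{quasi-conjunction} has value $0$ if some conjunct has value $0$, value $\half$ if all conjuncts have value $\half$, and value $1$ otherwise.

Definition \ref{def:model} is deliberately liberal. The tables need not obey any algebraic law, and classically equivalent factual sentences may have different values. A valuation need not correspond to a world. The theorist may choose whichever credence serves best to represent $\mu$. Since each of our lower bounds concerns a single $\mu$, even the tables, stakes and returns may be chosen in the light of $\mu$.

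The lower bounds apply to a quantity that never exceeds the number of truth values.

\begin{definition}[Width]
The \emph{width} of a model is the largest number of distinct values that a single valuation of positive credence gives to factual sentences.
\end{definition}

When the atoms are bivalent, the models of ERS have width two.

\section{Principles for Conjunction}\label{sec:principles}

Fix $\mu$. A \emph{simple conditional} is a sentence $A\to B$ with $A,B$ factual and $\mu(A)>0$. Its \emph{contrary} is $A\to\neg B$. A \emph{conjunction of length $r$} is a sentence $C_1\wedge\dots\wedge C_r$, bracketed to the left, whose conjuncts are simple conditionals. By convention, the conjunction of length zero has probability one.

\begin{definition}[Principles]
A model satisfies \emph{Adams's Thesis} for $\mu$ if $p(A\to B)=\mu(B\mid A)$ for every simple conditional. It satisfies one of the following principles \emph{up to length $n$} if the principle holds for $1\le r\le n$.
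\begin{description}
\item[Fr\'echet Bounds] For all simple conditionals $C_1,\dots,C_r$,
\[
1-\sum_{i}(1-p(C_i))\ \le\ p(C_1\wedge\dots\wedge C_r)\ \le\ \min_i p(C_i).
\]
\item[Additivity] Let $K$ be a conjunction of length $r$. Let $K^-$ result from replacing one conjunct by its contrary, and let $K^0$ result from deleting that conjunct. Then $p(K)+p(K^-)=p(K^0)$.
\item[Pooling] For all factual $A,E_1,\dots,E_r$ with $\mu(A)>0$,
\[
p\Big(\bigwedge_{i=1}^r\big((A\vee E_i)\to A\big)\Big)=p\big((A\vee E_1\vee\dots\vee E_r)\to A\big).
\]
\end{description}
\end{definition}

The upper Fr\'echet bound is and-drop. Additivity implies it, since $p(K^-)\ge0$. Additivity implies the lower bound too: adding a conjunct $C$ lowers the probability by $p(K^-)$, which is at most the probability $1-p(C)$ of the contrary of $C$.

Pooling is common ground among otherwise opposed theories. For bivalent atoms, its two sentences have the same Cooper value: $1$ where $A$ is true, $0$ where $A$ is false and some $E_i$ is true, and $\half$ elsewhere. This remains so if Strong Kleene conjunction replaces quasi-conjunction. The two sentences are also equivalent on the material reading, and in the sequence semantics of Section \ref{sec:upper}. In particular, three values suffice for Adams's Thesis and Pooling at all lengths.

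None of the principles mentions nested conditionals. A theory therefore cannot avoid the results below by changing its position on Import-Export or on nested Modus Ponens.

\section{The Cost of Additivity}\label{sec:add}

Our main result says what happens when Additivity is added to these two features of the trivalent account.

\begin{proposition}[Doubly Exponential Lower Bound]\label{prop:add}
Let $n\ge1$ and $m\ge n+1+\log_2 n$, and let $\mu$ be uniform on $W$. Suppose that a model satisfies Adams's Thesis for $\mu$, and Additivity and Pooling up to length $n$. Then its width, and hence its number of truth values, is at least $2^{2^n-1}$.
\end{proposition}

The proof generalizes sentence (b). Let $A$ be true at exactly one world, and let $E_1,\dots,E_n$ be true on disjoint sets of $e_1,\dots,e_n$ other worlds. The principles force
\begin{equation}\label{eq:G}
p\Big(\bigwedge_{j=1}^n\big((A\vee E_j)\to\neg A\big)\Big)
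=\sum_{S\subseteq\{1,\dots,n\}}\frac{(-1)^{|S|}}{1+\sum_{j\in S}e_j}.
\end{equation}
In lowest terms, the right-hand side has a denominator of degree $2^n-1$. On the other hand, we show that a valuation with $k$ factual values can in effect inspect only $\log_2k$ worlds. Average stakes and returns are then polynomials of degree at most $\log_2 k$ in $e_1,\dots,e_n$. Comparing degrees gives the bound.

The step about inspecting worlds needs care, because arbitrary tables can react to the syntax of a sentence as well as to its content. We deal with this by rewriting each $E_j$ at random into a classically equivalent sentence, in a way that removes the syntactic information for all valuations at once (Lemma \ref{lem:pad}).

The result also bears on the definition of $\U$. Say that a simple conditional $C$ \emph{follows from} $C_1,\dots,C_r$ if either $C$ has Cooper value $0$ at no world, or the quasi-conjunction of some nonempty subset of the $C_i$ has at no world a greater value than $C$. This is the trivalent characterization of $\U$ in Proposition~4 of ERS, with the atoms taken to be bivalent. The reference to subsets would be unnecessary in the probabilistic definition only if conjunction satisfied:
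\begin{description}
\item[Consequence] If $C$ follows from $C_1,\dots,C_r$, then $p(C_1\wedge\dots\wedge C_r)\le p(C)$.
\end{description}

\begin{corollary}\label{cor:cons}
Let $n$, $m$ and $\mu$ be as in Proposition \ref{prop:add}. A model that satisfies Adams's Thesis for $\mu$, and Additivity and Consequence up to length $n+1$, has width at least $2^{2^n-1}$.
\end{corollary}

\section{The Cost of And-Drop}\label{sec:drop}

One might settle for much less than Additivity. A minimal request is that a conjunction of nearly certain conditionals be more probable than a conjunction containing a conditional of probability zero. Even this is expensive.

\begin{proposition}[Exponential Lower Bound]\label{prop:drop}
Let $n,t\ge1$ be integers, let $2^m>4tn^3$, and let $\mu$ be uniform on $W$. In every model of width less than $2^n$, there are conjunctions $K$ and $K'$ of length $n$ such that:
\begin{enumerate}
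\item every conjunct $A\to B$ of $K$ has $\mu(B\mid A)\ge t/(t+1)$;
\item some conjunct $A\to B$ of $K'$ has $\mu(B\mid A)=0$;
\item $p(K)\le p(K')$.
\end{enumerate}
\end{proposition}

Given Adams's Thesis, the Fr\'echet Bounds require $p(K)\ge1-n/(t+1)$ and $p(K')=0$. So one of them is missed by at least $\frac12\big(1-\frac n{t+1}\big)$, which approaches $\frac12$ as $t$ grows. Taking $t=n$ gives:

\begin{corollary}\label{cor:fre}
Let $2^m>4n^4$ and let $\mu$ be uniform on $W$. A model that satisfies Adams's Thesis for $\mu$ and the Fr\'echet Bounds up to length $n$ has width at least $2^n$. Hence no semantics in the sense of Definition \ref{def:model} has, for every $m$ and $\mu$, a model that satisfies Adams's Thesis and the Fr\'echet Bounds at all lengths.
\end{corollary}

This puts the choice of connectives in ERS in perspective. Quasi-conjunction violates the upper bound, as sentence (b) shows. Strong Kleene conjunction gives (b) probability zero however small Alice's positive chance is, and so violates the lower bound. By Corollary \ref{cor:fre}, every finite alternative that delivers Adams's Thesis has one of these two defects.

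\section{Matching Truth Tables}\label{sec:upper}

We now show that both lower bounds on width are attained. Draw an infinite sequence of worlds independently from $\mu$. Say that $A\to B$ \emph{holds} on the sequence if its first $A$-world is a $B$-world. The \emph{sequence probability} of a conjunction is the chance that all its conjuncts hold. This is the construction of van Fraassen (1976); see also McGee (1989). Although it uses infinitely many draws, finite truth tables can reproduce it exactly up to any given length.

\begin{proposition}[Upper Bounds]\label{prop:upper}
Let $n\ge1$.
\begin{enumerate}
\item There is a semantics with $2^{2^n+O(n\log n)}$ values which has, for every $m$ and $\mu$, a model of width at most $2^{2^n-1}$ that gives each conjunction of length at most $n$ its sequence probability. This model satisfies Adams's Thesis and, up to length $n$, the Fr\'echet Bounds, Additivity, Pooling and Consequence.
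\item There is a semantics with $O(n2^n)$ values which has, for every $m$ and $\mu$, a model of width at most $2^n$ that satisfies Adams's Thesis and, up to length $n$, the Fr\'echet Bounds and Additivity.
\end{enumerate}
In both models, $p(A)=\mu(A)$ for factual $A$.
\end{proposition}

The first model draws one world for each nonempty set of conjuncts. It calls the bet off unless each of these worlds satisfies an antecedent from its own set. The $2^n-1$ draws thus correspond to the $2^n-1$ denominators in \eqref{eq:G}. The second model draws one world per conjunct and treats the conjuncts as independent. Table \ref{tab} collects the results. Neither Additivity nor Pooling has a doubly exponential cost without the other.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Principles up to length $n$ & Least width & Values that suffice\\ \hline
Pooling & $2$ & $3$ (ERS)\\
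Fr\'echet Bounds & $2^n$ & $O(n2^n)$\\
Additivity & $2^n$ & $O(n2^n)$\\
Additivity and Pooling & $2^{2^n-1}$ & $2^{2^n+O(n\log n)}$
\end{tabular}
\caption{The cost of combining Adams's Thesis with principles for conjunction, in the worst case over $m$ and $\mu$. The least width is also a lower bound on the number of values.}\label{tab}
\end{table}

\section{Comparisons}\label{sec:comp}

The closest precedent is the theorem of McGee (1981) that no finite matrix characterizes Adams's probabilistic validity. Adams (1995) indicates a generalization, and Schulz (2009) argues that no plausible three-valued account of compounds agrees with probabilistic validity on simple conditionals. McGee's theorem concerns validity defined by the preservation of designated values. It leaves room for finite tables whose logic is defined through betting odds, and ERS occupy exactly this room. Our bounds apply to such theories, for any finite number of values and any choice of credence. They also show that a repair is possible at each fixed length, and they determine its cost.

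The triviality results of Lewis (1976) and H\'ajek (1989) treat a conditional as an event in a classical probability space. H\'ajek's result resembles ours in exploiting finiteness and in needing only one distribution. But it does not apply when bets can be called off, since finite trivalent models satisfy Adams's Thesis. In our setting the obstruction appears only with conjunctions.

Gilio and Sanfilippo (2023) examine four trivalent conjunctions, including the two discussed above, and find that each violates some basic logical or probabilistic property. Their own conjunction (Gilio and Sanfilippo 2018), like that of McGee (1989), obeys the Fr\'echet Bounds by taking values that depend on the probabilities of its parts. Corollary \ref{cor:fre} shows that a search through further finite truth tables could not have replaced this step. Tyszkiewicz, Hoffmann and Ramer (2001) give a different kind of finite representation of sequence semantics, by automata that read worlds one at a time. There each sentence has its own automaton, whereas here one set of tables has to serve all sentences.

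The proofs borrow several tools. Averaging over subsets of a given size, and the quadratic substitution used for Proposition \ref{prop:drop}, come from the ``one-in-a-box'' theorem of Minsky and Papert (1969). The use of a ternary parity term in Lemma \ref{lem:pad} is the device of Mal'cev (1954). Alternating sums such as \eqref{eq:G} are familiar from the theory of random rankings (Block and Marschak 1960). What we add is the reduction from arbitrary truth tables to polynomials, the degree argument for Proposition \ref{prop:add}, and the finite tables of Proposition \ref{prop:upper}.

\section{Conclusions}\label{sec:ccl}

For theories that combine finite truth tables, betting odds and Adams's Thesis, and that can represent enough fair coins, the findings are these.
\begin{description}
\item[And-Drop] The Fr\'echet Bounds for $n$ conditionals cost $2^{(1+o(1))n}$ values. With fewer than $2^n$ values, they fail by a margin that approaches $\frac12$ as the number of coins grows.
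\item[Additivity] Additivity and Pooling for $n$ conditionals cost $2^{(1+o(1))2^n}$ values. The least width is exactly $2^{2^n-1}$.
\end{description}
So the non-classical probabilities of ERS cannot be blamed on Cooper's tables, or on the decision to stop at three values. Some failure of the classical laws is unavoidable in any finite theory of this form.

The results have three limits. They concern probability as a ratio of expected return to expected stake, and say nothing about other ways of extracting a number from a distribution of truth values. Proposition \ref{prop:add}, unlike Proposition \ref{prop:drop}, relies on exact equalities, and we have not determined the cost of satisfying Additivity and Pooling approximately. Finally, the tables of Proposition \ref{prop:upper} serve to show that the bounds are sharp. They are not designed to interpret nested conditionals or other compounds.

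\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, E. W. (1975). \emph{The Logic of Conditionals}. Reidel.

Adams, E. W. (1995). Remarks on a theorem of McGee. \emph{Journal of Philosophical Logic} 24, 343--348.

Block, H. D. and J. Marschak (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press, 97--132.

Cooper, W. S. (1968). The propositional logic of ordinary discourse. \emph{Inquiry} 11, 295--320.

\'Egr\'e, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276.

Gilio, A. and G. Sanfilippo (2018). Generalized logical operations among conditional events. arXiv:1804.10447.

Gilio, A. and G. Sanfilippo (2023). Subjective probability, trivalent logics and compound conditionals. arXiv:2301.09327.

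H\'ajek, A. (1989). Probabilities of conditionals---revisited. \emph{Journal of Philosophical Logic} 18, 423--428.

Lewis, D. (1976). Probabilities of conditionals and conditional probabilities. \emph{Philosophical Review} 85, 297--315.

Mal'cev, A. I. (1954). On the general theory of algebraic systems. \emph{Matematicheskii Sbornik} 35, 3--20.

McGee, V. (1981). Finite matrices and the logic of conditionals. \emph{Journal of Philosophical Logic} 10, 349--351.

McGee, V. (1989). Conditional probabilities and compounds of conditionals. \emph{Philosophical Review} 98, 485--541.

Minsky, M. and S. Papert (1969). \emph{Perceptrons}. MIT Press.

Schulz, M. (2009). A note on two theorems by Adams and McGee. \emph{Review of Symbolic Logic} 2, 509--516.

Tyszkiewicz, J., A. Hoffmann and A. Ramer (2001). Embedding conditional event algebras into temporal calculus of conditionals. arXiv:cs/0110004.

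van Fraassen, B. C. (1976). Probabilities of conditionals. In W. Harper and C. Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol.~1. Reidel, 261--308.
\par\endgroup

\appendix
\section{Proofs of the Propositions}\label{app}

\subsection*{From Truth Tables to Polynomials}

Fix a semantics. A \emph{padding} is a conditional-free formula $\pi(x)$, built from the atoms and a placeholder $x$ that may occur several times, such that $[\pi(A)]=[A]$ for every factual $A$. Write $v(\LL)$ for the set of values that $v$ gives to factual sentences.

\begin{lemma}[Random Padding]\label{lem:pad}
There is a finitely supported distribution $\lambda$ on paddings with the following property. For every valuation $v$ there is a set $J_v\subseteq W$ with $2^{|J_v|}\le|v(\LL)|$ such that, for factual $A$ and $\tau$ drawn from $\lambda$, the distribution of $v(\tau(A))$ depends only on $[A]\cap J_v$.
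\end{lemma}

\begin{proof}
\emph{Choice of $\lambda$.} By truth-functionality, a padding $\pi$ and a valuation $v$ induce a map $\pi_v:V\to V$ with $v(\pi(A))=\pi_v(v(A))$. Paddings are closed under substitution into one another, and there are finitely many valuations. So the families $(\pi_v)_v$ form a finite monoid $T$ under composition. Consider the Markov chain on $T$ that moves from $\tau$ to $\pi\circ\tau$, with $\pi$ uniform on $T$. Let $\lambda$ be a stationary distribution of this chain. Choosing one padding for each element of $T$, we regard $\lambda$ as a distribution on paddings.

\emph{Independence of syntax.} Fix $v$. For $Y\subseteq W$, let
\[
V_Y=\{v(A): A\in\LL,\ [A]=Y\}.
\]
This set is nonempty and closed under every $\pi_v$. So it carries a Markov chain that moves from $s$ to $\pi_v(s)$, with $\pi$ uniform on $T$.

Any two states of this chain have a common successor. To see this, let $\iota(x,y,z)$ be a conditional-free formula that is classically true just when an odd number of its arguments are true. If $[A]=[B]=Y$, then $\iota(x,A,B)$ and $\iota(A,A,x)$ are paddings. The first takes $A$, and the second takes $B$, to the very same sentence $\iota(A,A,B)$.

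Hence the chain on $V_Y$ has only one closed communicating class, and therefore a unique stationary distribution $\nu_Y$. Now take any $s\in V_Y$ and draw $\tau$ from $\lambda$. For an independent uniform $\pi$, the composite $\pi\circ\tau$ again has distribution $\lambda$. So the distribution of $\tau_v(s)$ is stationary, which means that
\begin{equation}\label{eq:nu}
\tau_v(s)\text{ has distribution }\nu_Y\quad\text{for every }s\in V_Y.
\end{equation}

\emph{Dependence on few worlds.} Write $Y\approx Z$ if $V_Y\cap V_Z\ne\emptyset$. By \eqref{eq:nu}, $Y\approx Z$ implies $\nu_Y=\nu_Z$. The converse holds because $\nu_Y$ is supported on $V_Y$ and $\nu_Z$ on $V_Z$. Thus $\approx$ is an equivalence relation. Inequivalent sets have disjoint sets of values, so there are at most $|v(\LL)|$ classes.

The relation also respects the Boolean operations. For if $v(A)=v(B)$ and $v(A')=v(B')$, then $v(\neg A)=v(\neg B)$ and $v(A\wedge A')=v(B\wedge B')$. So $\approx$ is a congruence of the finite Boolean algebra of subsets of $W$. The class of $\emptyset$ is an ideal, and hence consists of all subsets of some set. Let $J_v$ be the complement of that set. Then $Y\approx Z$ if and only if $Y\cap J_v=Z\cap J_v$. It follows that there are $2^{|J_v|}$ classes, and that $\nu_Y$ depends only on $Y\cap J_v$.
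\end{proof}

Both lower bounds use the same random conjunction. Let $L\ge1$ be an integer with $1+nL\le2^m$. Choose a world $a$, a factual sentence $A$ with $[A]=\{a\}$, and disjoint sets $W_1,\dots,W_n\subseteq W\setminus\{a\}$ of size $L$. For each $Y\subseteq W$, fix a factual sentence $F_Y$ with $[F_Y]=Y$.

Given $e=(e_1,\dots,e_n)\in\{0,\dots,L\}^n$, draw $Y_j$ uniformly among the subsets of $W_j$ of size $e_j$, and draw $\tau_j$ from $\lambda$, all independently. Put
\[
E_j=\tau_j(F_{Y_j}),\qquad K_e=\bigwedge_{j=1}^n\big((A\vee E_j)\to\neg A\big).
\]
The random sentence $K_e$ has finitely many possible outcomes. In each of them, for uniform $\mu$,
\begin{equation}\label{eq:marg}
\mu(\neg A\mid A\vee E_j)=\frac{e_j}{1+e_j}.
\end{equation}

\begin{lemma}[Polynomial Stakes and Returns]\label{lem:poly}
For a model of width $k$, there are real polynomials $f,g$ in $n$ variables, of total degree at most $\log_2k$, such that for all $e\in\{0,\dots,L\}^n$,
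\[
\mathbb{E}[\ret(K_e)]=f(e),\qquad \mathbb{E}[\stk(K_e)]=g(e).
\]
\end{lemma}

\begin{proof}
Fix $v$ with $c(v)>0$, and let $d_j=|J_v\cap W_j|$. The value $v(K_e)$ is a function of $v(E_1),\dots,v(E_n)$. Given $Y_1,\dots,Y_n$, these values are independent, and by Lemma \ref{lem:pad} the distribution of $v(E_j)$ depends only on $Y_j\cap J_v$. So $\mathbb{E}[\alpha(v(K_e))]$ and $\mathbb{E}[\beta(v(K_e))]$ are linear combinations, with coefficients independent of $e$, of the products
\[
\prod_{j=1}^n\Pr(Y_j\cap J_v=Z_j),\qquad Z_j\subseteq J_v\cap W_j.
\]
Write $(x)_i=x(x-1)\cdots(x-i+1)$. For every $e_j\in\{0,\dots,L\}$,
\[
\Pr(Y_j\cap J_v=Z_j)=\frac{(e_j)_{|Z_j|}\,(L-e_j)_{d_j-|Z_j|}}{(L)_{d_j}}.
\]
This is a polynomial of degree $d_j$ in $e_j$. Each product therefore has total degree $\sum_jd_j\le|J_v|\le\log_2k$. Summing over $v$ with weights $c(v)$ gives $f$ and $g$.
\end{proof}

\subsection*{The Lower Bounds}

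\begin{proof}[Proof of Proposition \ref{prop:add}]
Put $N=2^n-1$ and $L=2N+1$. Then $1+nL\le n2^{n+1}\le2^m$, so $K_e$ is defined. Suppose that the width is less than $2^N$. Then the polynomials $f,g$ of Lemma \ref{lem:poly} have degree at most $N-1$.

For $S\subseteq\{1,\dots,n\}$, let $\ell_S(e)=1+\sum_{j\in S}e_j$. Take any outcome $K$ of $K_e$, and let $D_j$ be $(A\vee E_j)\to A$. The conjuncts of $K$ are the contraries of the $D_j$. We apply Additivity at each of the $n$ places, and then Pooling and Adams's Thesis:
\[
p(K)=\sum_{S}(-1)^{|S|}\,p\Big(\bigwedge_{j\in S}D_j\Big)=\sum_S\frac{(-1)^{|S|}}{\ell_S(e)}=:G(e).
\]
Here the conjuncts are taken in increasing order of $j$. Hence $\ret(K)=G(e)\,\stk(K)$. This also holds if $\stk(K)=0$, since then $\ret(K)=0$. Taking expectations,
\begin{equation}\label{eq:fg}
f(e)=G(e)\,g(e)\qquad\text{for all }e\in\{0,\dots,L\}^n.
\end{equation}
Moreover, $G(0)=\sum_S(-1)^{|S|}=0$. So every outcome of $K_0$ has probability $0$, and therefore a positive expected stake. Thus $g(0)>0$, and $g$ is not the zero polynomial.

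Write $G=P/Q$, where
\[
Q=\prod_{S\ne\emptyset}\ell_S,\qquad P=\sum_S(-1)^{|S|}\,Q/\ell_S.
\]
Both polynomials have degree at most $N$. By \eqref{eq:fg}, $Qf-Pg$ vanishes on $\{0,\dots,L\}^n$. Its degree is at most $2N-1<L$, so it is the zero polynomial.

The $N$ polynomials $\ell_S$ with $S\ne\emptyset$ are irreducible, and no two are proportional. Each of them divides all summands of $P$ except its own, and so does not divide $P$. Since $Qf=Pg$, unique factorization shows that $Q$ divides $g$. As $g\ne0$, its degree is at least $N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
It suffices to derive Pooling for $r\le n$. Let $D_j$ be $(A\vee E_j)\to A$, with contrary $D_j^-$. Let $H$ be $A\vee E_1\vee\dots\vee E_r$, and let $D$ be $H\to A$. The quasi-conjunction of the $D_j$ has the same Cooper value as $D$ at every world. So Consequence gives $p(D_1\wedge\dots\wedge D_r)\le p(D)$.

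The quasi-conjunction of $D$ and $D_j^-$ has value $0$ where $H$ is true and $\half$ elsewhere. So $H\to(A\wedge\neg A)$ follows from these two conditionals. By Consequence and Adams's Thesis, $p(D\wedge D_j^-)=0$.

By Additivity up to length $r+1$, $p(D)$ is the sum of the probabilities of the $2^r$ conjunctions $D\wedge C_1\wedge\dots\wedge C_r$ with $C_j\in\{D_j,D_j^-\}$. Additivity also implies that deleting conjuncts never lowers probability. Hence every term containing some $D_j^-$ is zero, and
\[
p(D)=p(D\wedge D_1\wedge\dots\wedge D_r)\le p(D_1\wedge\dots\wedge D_r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drop}]
Put $L=4tn^2$, so that $1+nL\le2^m$. The polynomials $f,g$ of Lemma \ref{lem:poly} have degree at most $n-1$. For $s\in\{0,\dots,2n\}$, define $e(s)\in\{0,\dots,L\}^n$ by
\[
e_j(s)=t\,(s-2j+1)^2.
\]
If $s$ is even, then $e_j(s)\ge t$ for all $j$, so by \eqref{eq:marg} every outcome of $K_{e(s)}$ satisfies condition~1. If $s=2j-1$ is odd, then $e_j(s)=0$, so every outcome satisfies condition~2.

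Suppose that no pair $K,K'$ is as claimed. There are finitely many outcomes, so there is a number $\gamma<1$ such that $p>\gamma$ on all outcomes for even $s$, and $p<\gamma$ on all outcomes for odd $s$. In the first case, $\ret-\gamma\,\stk\ge0$. In the second, $p<1$ makes the expected stake positive, and so $\ret-\gamma\,\stk<0$. Therefore the polynomial
\[
h(s)=f(e(s))-\gamma\,g(e(s))
\]
is nonnegative at $0,2,\dots,2n$ and negative at $1,3,\dots,2n-1$. For small $\delta>0$, the polynomial $h+\delta$ strictly alternates in sign at these $2n+1$ points. So it is nonzero and has at least $2n$ roots. But its degree is at most $2n-2$, a contradiction.
\end{proof}

\subsection*{The Constructions}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Both constructions follow one pattern. There is a finite set $\Sigma$ of \emph{slots} and a finite set $\Theta$ of \emph{modes}. There is a special value $*$ with $\alpha(*)=\beta(*)=0$. Every other value carries a mode and is of one of three kinds: a \emph{factual value}, a \emph{conditional value}, or a \emph{record}. Each mode has an initial record and an update rule, which takes a record and a conditional value to a record or to $*$. An update of $*$ gives $*$. On arguments of the same mode, the tables preserve the mode and act as follows.
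\begin{itemize}
\item Factual values are vectors in $\{0,1\}^\Sigma$, on which $\neg,\wedge,\vee$ act coordinatewise.
\item The connective $\to$ takes two factual values to a conditional value.
\item The conjunction of a record and a conditional value is the result of the update.
\item As a left argument of $\wedge$, and as an argument of $\alpha$ and $\beta$, a conditional value behaves like the result of updating the initial record with it.
\end{itemize}
All other entries are $*$. Thus a conjunction is evaluated by updating the initial record with its conjuncts in order. For a factual value, $\beta=1$ and $\alpha$ is the bit in one fixed slot.

The credence is obtained by drawing a mode uniformly, and drawing a world $w_\sigma$ from $\mu$ for each slot $\sigma$, all independently. Each atom receives the factual value, in that mode, that lists its classical values at the $w_\sigma$. The same description then holds for every factual sentence. So $p=\mu$ on $\LL$, and the width is at most $2^{|\Sigma|}$.

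Throughout, let $K=\bigwedge_{i=1}^r(A_i\to B_i)$ be a conjunction of length $r$, where $1\le r\le n$.

\medskip\noindent
\emph{Part 1: the tables.} The slots are the $N=2^n-1$ nonempty subsets of $\{1,\dots,n\}$. A mode is an ordered partition $(I_1,\dots,I_u)$ of a set $\{1,\dots,q\}$ into nonempty blocks, where $1\le q\le n$. For such a mode, put $S_h=I_h\cup\dots\cup I_u$ and $S_{u+1}=\emptyset$.

For factual values $x,x'$, the conditional value $x\to x'$ is the pair $(x,y)$, where $y=(x'_{S_1},\dots,x'_{S_u})$. A record is a tuple $(j,z,b,b')$ with $0\le j\le q$, $z\in\{0,1\}^\Sigma$ and $b,b'\in\{0,1\}$. The initial record has $j=0$, $z=0$ and $b=b'=1$.

Updating with $(x,y)$ gives $*$ if $j=q$. Otherwise, let $i=j+1$, let $I_h$ be the block containing $i$, and make the following changes:
\begin{itemize}
\item replace $j$ by $i$;
\item set $z_S=1$ for every slot $S$ with $i\in S$ and $x_S=1$;
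\item set $b=0$ unless $x_{S_h}=1$ and $x_{S_l}=0$ for all $l<h$;
\item set $b'=0$ unless $y_h=1$.
\end{itemize}
A record has $\beta=1$ if $j=q$, $b=1$, and $z_S=1$ for all nonempty $S\subseteq\{1,\dots,q\}$. Otherwise it has $\beta=0$. In either case $\alpha=b'\beta$.

There are at most $n^{n+1}$ modes. So the number of values is at most
\[
1+n^{n+1}\big(1+2^n+4(n+1)\big)2^N=2^{2^n+O(n\log n)}.
\]

\noindent
\emph{Part 1: the probabilities.} Write $A_S=\bigvee_{i\in S}A_i$. The bet on $K$ has stake $1$ exactly when $q=r$ and
\begin{enumerate}
\item[(i)] $w_S\in[A_S]$ for every nonempty $S\subseteq\{1,\dots,r\}$;
\item[(ii)] $I_h=\{i\in S_h: w_{S_h}\in[A_i]\}$ for every $h$.
\end{enumerate}
It has return $1$ exactly when, in addition, $w_{S_h}\in[B_i]$ for all $h$ and all $i\in I_h$.

If the worlds satisfy (i), then exactly one mode with $q=r$ satisfies (ii). Indeed, $S_1=\{1,\dots,r\}$; condition (ii) determines $I_1$, which is nonempty by (i); this determines $S_2$; and so on. Hence $\stk(K)=|\Theta|^{-1}\prod_S\mu(A_S)>0$, the product being over the sets in (i). Conditional on (i), these $w_S$ are independent, with distributions $\mu(\cdot\mid A_S)$. Since $S_1,\dots,S_u$ are distinct,
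\begin{equation}\label{eq:seq}
p(K)=\sum_{(I_1,\dots,I_u)}\ \prod_{h=1}^u
\mu\Big(\bigwedge_{i\in I_h}(A_i\wedge B_i)\wedge\bigwedge_{i\in S_{h+1}}\neg A_i\ \Big|\ A_{S_h}\Big),
\end{equation}
where the sum is over the ordered partitions of $\{1,\dots,r\}$.

This is the sequence probability of $K$. For let $S$ be the set of indices whose antecedents have not yet been met in a random sequence. The next world that satisfies $A_S$ exists almost surely and, given the past, has distribution $\mu(\cdot\mid A_S)$. It settles those conditionals in $S$ whose antecedents it satisfies. Summing over the orders in which all conditionals can be settled favorably gives \eqref{eq:seq}.

\medskip\noindent
\emph{Part 1: the principles.} Adams's Thesis is the case $r=1$. Almost surely, exactly one of a conditional and its contrary holds. This gives Additivity, and hence the Fr\'echet Bounds. Each side of Pooling holds just when no world before the first $A$-world satisfies any $E_i$.

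For Consequence, note first that a conditional which is never false holds almost surely. Otherwise, let $\Delta$ be a nonempty set of premises whose quasi-conjunction never has a greater value than $C$. Take a sequence on which all members of $\Delta$ hold, and consider its first world that satisfies an antecedent in $\Delta$. The quasi-conjunction has value $1$ at that world and $\half$ at all earlier ones. So $C$ is true there and false at no earlier world, which means that $C$ holds on the sequence.

\medskip\noindent
\emph{Part 2.} The slots are $1,\dots,n$, and the modes are $1,\dots,n+1$. In mode $h$, the conditional value $x\to x'$ is the vector $y\in\{0,1\}^n$ with
\[
y_i=\begin{cases}x_ix'_i&\text{if }i<h,\\ x_i(1-x'_i)&\text{if }i=h,\\ x_i&\text{if }i>h.\end{cases}
\]
A record is a number $j\in\{0,\dots,n\}$, initially $0$. Updating with $y$ gives $j+1$ if $j<n$ and $y_{j+1}=1$, and gives $*$ otherwise. In mode $h$, the record $j$ has $(\alpha,\beta)=(1,1)$ if $h=j+1$, has $(0,1)$ if $h\le j$, and has $(0,0)$ otherwise. The number of values is $1+(n+1)(2^{n+1}+n+1)=O(n2^n)$.

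Put $a_i=\mu(A_i)$ and $b_i=\mu(A_i\wedge B_i)$. Then $(n+1)\,\ret(K)=\prod_{i\le r}b_i$, and by telescoping,
\[
(n+1)\,\stk(K)=\prod_{i\le r}b_i+\sum_{h=1}^r\Big(\prod_{i<h}b_i\Big)(a_h-b_h)\prod_{h<i\le r}a_i=\prod_{i\le r}a_i.
\]
So $p(K)=\prod_{i\le r}\mu(B_i\mid A_i)$. This gives Adams's Thesis and Additivity, and hence the Fr\'echet Bounds.
\end{proof}

\end{document}
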